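# The Price of Safe Cooperation in Generative Cooperative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Cooperative Networks (GCN) train a discrete generator by reweighting it with the discriminator output $D$. The update converges under optimal discriminators, and it lowers the KL divergence from the data whenever both discriminator losses beat chance. We determine how far these two guarantees can be improved, assuming exact generator updates.

If both losses are at most $\log(1/\eta)$ with $\eta>1/2$, the best decrease per round that any algorithm can guarantee over arbitrarily large domains is exactly $\log\frac{\log(1-\eta)}{\log\eta}$. The weight $-\log(1-D)$ attains it.

We then characterize the *safe* weights: the functions of $D$ that never increase the divergence, for any generator and any better-than-chance discriminator. Suppose that discriminators are optimal, and that the data and the initial generator are i.i.d. over $n$ tokens, with per-token log-ratio variance $\sigma^2>0$. Then GCN needs $\Theta(\sqrt n)$ rounds to reach a fixed total variation error, and the best schedule of safe weights needs $(2+o(1))\,\sigma\sqrt{n/\log_2 n}$. An unsafe weight needs one round.

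## 1 Introduction

Gradients cannot pass through sampled text, so GANs for language (Goodfellow et al., 2014; Che et al., 2017) often use the discriminator to weight the generator's own samples. The choice of weight matters. MaliGAN (Che et al., 2017) uses the odds $D/(1-D)$. These recover the data distribution in one round when $D$ is optimal, but they amplify the errors of an imperfect discriminator.

Lamprier et al. (2022) introduced GCN, which uses the weight $D$ itself, and proved two results. Their *convergence theorem* says that the generator tends to the data distribution under optimal discriminators. It gives no rate. Their *descent theorem* says that the KL divergence falls by at least $\log\frac{\eta}{1-\eta}$ if both discriminator losses are at most $\log(1/\eta)$, with $\eta>1/2$.

It is natural to ask whether a better-than-chance discriminator is worth more than this. One may also hope for a weight that keeps the descent theorem and converges about as fast as MaliGAN. We answer both questions with sharp constants:

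- We find the exact worst-case value of a weak discriminator. The lower bound covers all learners, including those with real samples and parallel queries, on sufficiently large domains.
- We characterize the weight functions for which descent always holds.
- For i.i.d. sequences, optimal discriminators and exact updates, we find the asymptotic number of rounds of GCN and of the best schedule of such weights. Changing the weight within this class gains a factor of order $\sqrt{\log n}$ and no more.

## 2 Safe Cooperation

Let $p_d$ be a target distribution on a finite set $\mathcal Y$. Logarithms are natural unless marked otherwise, and we write
$$\kappa=1/\log 2,\qquad \ell(u)=-\log(1-u).$$
A function $D:\mathcal Y\to(0,1)$ is an **$\eta$-discriminator** for a generator $p$ if
$$\mathbb E_{p_d}[\log D]\ge\log\eta\quad\text{and}\quad\mathbb E_p[\log(1-D)]\ge\log\eta .$$
For $\eta>1/2$, this is the hypothesis of the descent theorem. A **weight** is any function $w:(0,1)\to(0,\infty)$. No regularity is assumed.

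> **Algorithm 1: Weighted cooperation**
>
> **Input:** a generator $p_0>0$.
>
> For $t=1,\dots,T$:
> 1. Obtain a discriminator $D_t$ for $p_{t-1}$.
> 2. Choose a weight $w_t$ and set $p_t\propto p_{t-1}\,w_t(D_t)$.

GCN is the case $w_t(u)=u$. As in its analysis, the generator has enough capacity to perform step 2 exactly. One round changes the divergence by
$$\Delta_t=KL(p_d\|p_t)-KL(p_d\|p_{t-1})=\log\mathbb E_{p_{t-1}}[w_t(D_t)]-\mathbb E_{p_d}[\log w_t(D_t)].\tag{1}$$

We call a weight **safe** if it gives $\Delta_t\le0$ for every finite $\mathcal Y$, all positive $p_d$ and $p_{t-1}$, and every $\eta$-discriminator with $\eta>1/2$. Safe weights are those that fit between two explicit curves (proof in Appendix A.1).

**Theorem 2.1.** *A weight $w$ is safe if and only if there is a $\lambda\in[0,\kappa]$ such that*
$$(2u)^\lambda\ \le\ \frac{w(u)}{w(1/2)}\ \le\ 1-\lambda\log(2-2u)\qquad\text{for all }u\in(0,1).\tag{2}$$

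GCN is the lower curve for $\lambda=1$. No positive power of the odds is safe, since it grows too fast near $1$. The upper curve for $\lambda=\kappa$ is $\kappa\ell(u)$.

This last weight gets the most out of a weak discriminator, even in comparison with methods outside Algorithm 1. A *learner* is any randomized procedure that receives $N$ independent samples of $p_d$ and then interacts for $T$ rounds. In each round it submits $B$ generators and receives the full table of a discriminator. It finally outputs a distribution $\hat p$. The next result is proved in Appendix A.2.

**Theorem 2.2.** *For $\eta\in(1/2,1)$, let $C(\eta)=\log\dfrac{\log(1-\eta)}{\log\eta}$.*

*(a) With the weight $\ell$, every $\eta$-discriminator gives $\Delta_t\le-C(\eta)$.*

*(b) Fix $T,N,B\ge1$, $K>TC(\eta)$ and $\delta>0$. There is a finite $\mathcal Y$, with uniform distribution $p_0$, on which the following holds. For every learner, there are a target with $KL(p_d\|p_0)\le K$ and a way of answering such that, with probability at least $1-\delta$, each answer is an $\eta$-discriminator for all generators of its round, and*
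$$KL(p_d\|\hat p)\ge K-T\,C(\eta)-\delta .$$

Since $\ell(u)/u$ is increasing, $C(\eta)=\log\frac{\ell(\eta)}{\ell(1-\eta)}$ always exceeds $\log\frac{\eta}{1-\eta}$. Their ratio tends to $\kappa\approx1.44$ as $\eta\downarrow1/2$. The optimal update needs neither the value of $\eta$ nor past discriminators.

## 3 Cooperating on Long Sequences

We now measure the cost of safety when the discriminator is in fact optimal: $D_t=p_d/(p_d+p_{t-1})$. Fix positive distributions $P\ne Q$ on a finite vocabulary, and let
$$p_d=P^{\otimes n},\qquad p_0=Q^{\otimes n},\qquad \mu=KL(P\|Q),\qquad\sigma^2=\operatorname{Var}_P\big[\log(P/Q)\big]>0 .$$
Later generators need not be products. For fixed $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first $t$ with $TV(p_t,p_d)\le\varepsilon$. All three theorems of this section are in this setting, with $n\to\infty$.

### 3.1 The original update

Although $KL(p_d\|p_0)=n\mu$, the number of rounds of GCN is governed by the variance (proof in Appendix A.4). Let $\Phi$ be the standard normal distribution function.

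**Theorem 3.1.** *For GCN,*
$$\frac{T_\varepsilon}{\sigma\sqrt n}\ \longrightarrow\ \int_{-\infty}^{\Phi^{-1}(1-\varepsilon)}\frac{dz}{\log\big(1+1/\Phi(z)\big)}\ \in(0,\infty).$$

### 3.2 The fastest safe updates

The weight of Theorem 2.2 improves this order (proof in Appendix A.5).

**Theorem 3.2.** *With the fixed weight $\ell$, we have $T_\varepsilon\le(\pi+o(1))\,\sigma\sqrt{n/\log n}$.*

Our main lower bound shows that only a constant factor remains to be gained. A *safe schedule* is any sequence of safe weights. It may depend on $n$, $P$ and $Q$, and hence on the entire past run.

**Theorem 3.3.** *The minimum of $T_\varepsilon$ over all safe schedules is*
$$(2+o(1))\,\sigma\sqrt{\frac{n}{\log_2 n}} .$$
*Moreover, for each $c<2$, we have $TV(p_t,p_d)\to1$ uniformly over safe schedules and over $t\le c\,\sigma\sqrt{n/\log_2n}$.*

The proof is in Appendix A.6, and its idea is as follows. Place each sequence on the real line at its log-ratio $\log(p_d/p_t)$. Convergence requires bringing the typical sequences together with the rare ones that the generator overweights.

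By the upper curve in (2), typical sequences descend by at most about $\frac12\log n$ per round once the gap is of order $\sqrt{n\log n}$. By the lower curve, an overweighted set of data mass $e^{-I}$ rises by at most about $\kappa I$. The theorem gives the earliest time at which the two groups can meet.

## 4 Discussion

| Weight | Guaranteed decrease from an $\eta$-discriminator | Rounds in the setting of Section 3 |
|---|---|---|
| $D/(1-D)$ (MaliGAN) | none | $1$ |
| $D$ (GCN) | $\log\frac{\eta}{1-\eta}$ | $\Theta(\sqrt n)$ |
| $-\log(1-D)$ | $C(\eta)$, optimal among all learners | $\Theta(\sqrt{n/\log n})$, optimal order among safe schedules |

**Scope of the lower bounds.** Theorem 2.2 covers all learners, whereas Theorem 3.3 requires each weight to be safe by itself. This restriction is needed, because an update can secure descent by recomputing its coefficients from the current generator and discriminator.

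To see this, let $Z=\mathbb E_{p_{t-1}}[D_t]$, let $q\propto p_{t-1}D_t/(1-D_t)$, and set
$$p_t=2p_{t-1}D_t+(1-2Z)\,q .$$
For an $\eta$-discriminator with $\eta>1/2$, Jensen's inequality gives $Z<1/2$. Hence $p_t\ge2p_{t-1}D_t$ and $\Delta_t\le-\log(2\eta)$. For an optimal discriminator, $q=p_d$, so $TV(p_1,p_d)\le2Z$. This is exponentially small in the setting of Section 3. However, the update requires the mean of the odds, the potentially heavy-tailed quantity that GCN avoids.

**What is counted.** Our results count exact rounds, as the two original theorems do. They do not bound the number of samples or gradient steps needed to carry out a round.

## 5 Related Work

The closest work is Lamprier et al. (2022), from which we take the model and the condition on the two losses. Multiplicative reweighting by a classifier also appears in boosted density estimation. Grover and Ermon (2018) give the descent criterion expressed by (1), and prove one-round recovery with optimal odds. Cranko and Nock (2019) obtain rates for classifiers with bounded logits and positive edges. Alvarez-Melis et al. (2022) turn a distinguisher of advantage $a$ into a log-loss gain of $a^2/2$. Husain et al. (2026) study the generalization of discriminator-based refinement. These are guarantees for particular updates, while we determine the optimum over a class of updates.

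Dorent et al. (2025) give the sharp lower bound on KL divergence in terms of Jensen–Shannon divergence, and hence of discriminator cross-entropy. In their extremal pair, one distribution is a conditioning of the other. Our construction for Theorem 2.2(b) nests pairs of this kind. Their inequality concerns one pair of distributions, whereas Theorem 2.2 concerns the progress that a learner can make over many rounds.

Hiding a random target behind weak hypotheses is a standard method for boosting lower bounds (Freund, 1995), also for parallel queries (Karbasi and Larsen, 2024). The function $\ell$ is not new either: it is the generator's reward in the original minimax GAN (Goodfellow et al., 2014).

## 6 Conclusion

Both guarantees of GCN improve when the weight $D$ is replaced by $-\log(1-D)$. The resulting descent bound is minimax optimal. On i.i.d. sequences with optimal discriminators, its convergence time is within a constant factor of the best safe schedule, which still takes nearly $\sqrt n$ rounds. Dependent tokens and inexact generator updates remain to be studied.

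## A Appendix

### A.1 Proof for Theorem 2.1

Suppose that (2) holds, with $w(1/2)=1$. For an $\eta$-discriminator with $\eta>1/2$, it gives $\mathbb E_p[w(D)]\le1$ and $\mathbb E_{p_d}[\log w(D)]\ge0$. So $w$ is safe by (1). The converse uses a multiplier lemma.

**Lemma A.1.** *Let $f,k$ be real functions on a set, with $k$ positive somewhere. Suppose that $\mathbb E_\nu f\ge0$ for every finitely supported law $\nu$ with $\mathbb E_\nu k>0$. Then $f\ge\lambda k$ for some $\lambda\ge0$.*

*Proof.* Let $\lambda=\inf\{f(u)/k(u):k(u)>0\}\ge0$. Only points $v$ with $k(v)\le0$ need checking. If $k(u)>0$ and $a>-k(v)/k(u)$, the hypothesis gives $f(v)+af(u)\ge0$. Hence $f(v)\ge k(v)f(u)/k(u)$. Now let $f(u)/k(u)\to\lambda$. ∎

Let $w$ be safe. Take finitely supported laws $\nu,\pi$ on $(0,1)$ with $\mathbb E_\nu\log(2-2u)>0$ and $\mathbb E_\pi\log(2u)>0$. Apply safety on the union of their supports, with $D(u)=u$ and positive distributions $p\to\nu$, $p_d\to\pi$. This yields $\log\mathbb E_\nu w\le\mathbb E_\pi\log w$.

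We can therefore rescale $w$ so that $\mathbb E_\nu[1-w]\ge0$ and $\mathbb E_\pi\log w\ge0$ for all such $\nu,\pi$. Lemma A.1 gives $\lambda,\lambda'\ge0$ with
$$(2u)^\lambda\le w(u)\le1-\lambda'\log(2-2u).$$
Both outer functions equal $1$ at $u=1/2$. Thus $w(1/2)=1$ and their derivatives there agree, which means $\lambda=\lambda'$. Letting $u\to0$ gives $\lambda\log2\le1$. ∎

### A.2 Proof for Theorem 2.2

**(a)** The function $\ell(e^s)=\sum_{k\ge1}e^{ks}/k$ is a sum of exponentials, so its logarithm is convex and increasing for $s<0$. By Jensen's inequality,
$$\mathbb E_{p_d}\log\ell(D)\ \ge\ \log\ell\big(e^{\mathbb E_{p_d}\log D}\big)\ \ge\ \log\ell(\eta).$$
Also $\mathbb E_p\,\ell(D)\le\log(1/\eta)=\ell(1-\eta)$. Substituting in (1) proves (a).

The tangent of $\log(\kappa\ell(e^s))$ at $s=-\log2$ gives $(2u)^\kappa\le\kappa\ell(u)$. So the two curves in (2) are correctly ordered for $\lambda=\kappa$, a fact used in A.6.

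**(b)** The function $C$ is continuous and strictly increasing. Choose $\eta'>\eta$ and $\theta'\in(0,1)$ such that $\theta=\ell(1-\eta')/\ell(\eta')$ and $\theta'$ are rational, and
$$K-TC(\eta)-\delta/2\ \le\ \log(1/\theta')\ \le\ K-TC(\eta').$$
Put $\theta_t=\theta$ for $t\le T$ and $\theta_{T+1}=\theta'$. Let $\zeta>0$ be small, and let $\tau=\delta\zeta^2/((T+1)B)$.

Draw a uniformly random chain $\mathcal Y=S_0\supset S_1\supset\dots\supset S_{T+1}$ with $|S_t|=\theta_t|S_{t-1}|$. Choose $|\mathcal Y|$ so that these sizes are integers and $\zeta|S_{T+1}|\ge N+B/\tau$. Let $p_d$ be uniform on $S_{T+1}$. Then
$$KL(p_d\|p_0)=TC(\eta')+\log(1/\theta')\le K.$$

Regard $\hat p$ as a submission in round $T+1$. Let $H_t$ consist of the samples and all points to which some submission of round $t$ gives mass above $\tau$. Then $|H_t|\le N+B/\tau$, so $p_d(H_t)\le\zeta$. In round $t\le T$, answer with
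$$D_t=\begin{cases}1-\eta'&\text{on }H_t,\\ \eta'&\text{on }S_t\setminus H_t,\\ \zeta&\text{elsewhere.}\end{cases}$$

Condition on the learner's randomness, the samples and $S_0,\dots,S_{t-1}$. This fixes the submissions of round $t$ and the set $H_t$. The samples have the same likelihood under every chain whose last set contains them. So $S_t$ is uniform among the subsets of $S_{t-1}$ of its size that contain the samples.

Every other point therefore lies in $S_t$ with probability at most $\theta_t$, and these events have nonpositive covariances. For a submission $p$, the variable $p(S_t\setminus H_t)$ has mean at most $\theta_t(1-p(H_t))$ and variance at most $\sum_{y\notin H_t}p(y)^2\le\tau$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all submissions satisfy
$$p(S_t\setminus H_t)\le\theta_t(1-p(H_t))+\zeta .$$

On this event, since $\theta\ell(\eta')=\ell(1-\eta')=\log(1/\eta')$,
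$$\mathbb E_p\,\ell(D_t)\le\log(1/\eta')+\zeta\ell(\eta')+\ell(\zeta),\qquad\mathbb E_{p_d}\log D_t\ge\log\eta'-\zeta\ell(\eta').$$
For small $\zeta$, every answer is thus an $\eta$-discriminator.

Finally, the set $A=S_{T+1}\setminus H_{T+1}$ has $p_d(A)\ge1-\zeta$ and $\hat p(A)\le\theta'+\zeta$. Writing $h$ for the binary entropy, data processing gives
$$KL(p_d\|\hat p)\ge(1-\zeta)\log\frac1{\theta'+\zeta}-h(\zeta)\ge\log\frac1{\theta'}-\frac\delta2$$
for small $\zeta$. Averaging over chains yields one fixed chain with the required property. ∎

### A.3 Tools for Section 3

From now on, $\Pr$ and $\mathbb E$ refer to $p_d$, and constants may depend on $P,Q$. Write $z^\pm=\max(\pm z,0)$ and
$$S=\log\frac{p_d}{p_0}-n\mu,\qquad L=\tfrac12\log n,\qquad s_n=\sigma\sqrt{n\log n},\qquad\tau_n=\frac{s_n}{L}=2\sigma\sqrt{\frac n{\log n}} .$$
The variable $S$ is a sum of $n$ bounded, centered i.i.d. terms of variance $\sigma^2$. In particular, $S/s_n\to0$ in probability. Define
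$$I(d)=-\log\Pr(S\le-d),\qquad J(d)=\max_{0\le s\le1/2}\big(sd-\log\mathbb Ee^{-sS}\big).$$

We use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1): if $z_n\to\infty$ and $z_n=o(\sqrt n)$, then $I(z_n\sigma\sqrt n)\sim z_n^2/2$.

**Lemma A.2.**

1. *For $d\ge0$, $\Pr(S\le-d)\le\mathbb Ee^{-(S+d)^+/2}\le e^{-J(d)}$, and $J(d)\le d/2$.*
2. *For some $c>0$, $J(d)\ge cd^2/n$ whenever $0\le d\le n\mu$.*
3. *Both $I(us_n)$ and $J(us_n)$ equal $(u^2+o(1))L$, uniformly for $u$ in compact subsets of $(0,\infty)$.*

*Proof.* Part 1 follows from $z^+/2\ge sz$ for $s\in[0,1/2]$ and from $\mathbb Ee^{-sS}\ge1$.

For part 2, Hoeffding's lemma gives $\log\mathbb Ee^{-sS}\le bns^2$ for some $b\ge\mu$. Take $s=d/(2bn)$.

For part 3, the claim on $I$ is the cited theorem, and $J\le I$ by part 1. For the lower bound on $J$, take $s=d/(n\sigma^2)$ and use $\frac1n\log\mathbb Ee^{-sS}\sim\sigma^2s^2/2$ as $s\to0$. ∎

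**Lemma A.3.** *Let $(d_t)$ be a nonincreasing sequence, possibly finite.*

1. *If $d_t-d_{t+1}\ge cd_t^2/n$ whenever $d_t>b>0$, then at most $1+n/(cb)$ indices have $d_t>b$.*
2. *Let $v$ be continuous and positive on $[a,b]$. Suppose that $d_t-d_{t+1}\ge(v(d_t/s_n)-o(1))L$, uniformly, for all but $o(\tau_n)$ of the indices with $d_t/s_n\in[a,b]$. Then there are at most $\big(\int_a^bdu/v(u)+o(1)\big)\tau_n$ such indices.*

*Proof.* In part 1, $1/d_t$ increases by at least $c/n$ per step while the sequence stays above $b$. In part 2, a subinterval $U$ contains at most $1+|U|\tau_n/(\min_Uv-o(1))$ nonexceptional indices. Sum this over a fine partition. ∎

**Positions.** Consider a safe schedule, normalized by $w_t(1/2)=1$. Put $x_t=\log(p_d/p_t)$, so that $D_{t+1}=1/(1+e^{-x_t})$. Let $g_t(x)=\log w_{t+1}(1/(1+e^{-x}))$. Define the *position* $Y_t$ of a sequence, and the number $d_t$, by
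$$Y_0=S,\qquad Y_{t+1}=Y_t-g_t(x_t),\qquad d_t=\log\mathbb Ee^{-Y_t}.$$
Then $x_t=Y_t+d_t$ and $d_0=n\mu$. Since $\mathbb Ee^{-x_t}=1$,
$$\Pr(x_t<-r)\le e^{-r},\qquad\mathbb Ex_t^-\le1,\qquad TV(p_t,p_d)=\mathbb E(1-e^{-x_t})^+ .\tag{3}$$
Theorem 2.1 gives
$$-\kappa x^-\le g_t(x)\le\log(1+\kappa x^+).\tag{4}$$
With $m=(p_d+p_t)/2$, it also gives
$$e^{d_{t+1}-d_t}=\mathbb E_{p_t}w_{t+1}(D_{t+1})\le1-\lambda KL(p_t\|m),\qquad\mathbb Eg_t(x_t)\ge\lambda KL(p_d\|m).$$
Therefore
$$d_{t+1}\le d_t,\qquad\mathbb EY_t\le0,\qquad\mathbb Ex_t^+\le d_t+1.\tag{5}$$

For the weight $\ell$, the function $g_t$ is $g_+(x)=\log\log_2(1+e^x)$. It satisfies $g_+(0)=0$ and $g_+(x)\ge\log x$ for $x>0$. Also $0<g_+'<1$, because $\log(1+r)>r/(1+r)$. Thus $f(x)=x-g_+(x)$ is increasing and 1-Lipschitz.

**Lemma A.4.** *Suppose that $\log\rho_n\sim L$ and that $\Pr(x_t>\rho_n)\to0$ at some time $t=t(n)$. Then $(1+o(1))\rho_n/L$ further rounds with the weight $\ell$ give $TV\le\varepsilon$.*

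*Proof.* By (5), each round satisfies $x_{s+1}\le f(x_s)$. The iterates of $f$ started at $\rho_n$ lose at least $\log(\rho_n/L^2)\sim L$ per step while above $\rho_n/L^2$. They then lose at least $g_+(\varepsilon/2)>0$ per step while above $\varepsilon/2$, which takes $O_\varepsilon(\rho_n/L^2)$ steps. At that point the log-ratio is at most $\varepsilon/2$ with probability $1-o(1)$. Apply (3). ∎

### A.4 Proof for Theorem 3.1

Let $v_b=1/(1+e^{S-b})$ and $F(b)=\mathbb Ev_b$. The GCN update reads $p_{t+1}\propto p_d/(1+p_d/p_t)$, as observed by Lamprier et al. (2022). By induction, for $t\ge1$,
$$p_t=p_d\,\frac{v_{b_t}}{F(b_t)},\qquad b_1=-n\mu,\qquad b_{t+1}=b_t+\log\Big(1+\frac1{F(b_t)}\Big).$$
Put $z_t=b_t/(\sigma\sqrt n)$. By the central limit theorem, $F(z\sigma\sqrt n)\to\Phi(z)$ uniformly in $z$. Let
$$\Psi(z)=\int_{-\infty}^z\frac{dv}{\log(1+1/\Phi(v))}.$$
This is finite, because the integrand is asymptotic to $2/v^2$ at $-\infty$.

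**Hitting times.** Lemma A.2 gives $F(-d)\le e^{-cd^2/n}$ for $0\le d\le n\mu$. By Lemma A.3(1), $z_t$ reaches $-M$ within $O(\sqrt n/M)+2$ rounds.

It overshoots $-M$ by only $o(1)$. Indeed, the update map
$$b\mapsto\log\big(e^b+1/\mathbb E[(e^b+e^S)^{-1}]\big)$$
is increasing, and its increment at $b=-M\sigma\sqrt n$ is bounded in $n$.

While $z_t$ lies in a compact set, $\Psi(z_{t+1})-\Psi(z_t)=(1+o(1))/(\sigma\sqrt n)$. Letting $n\to\infty$ and then $M\to\infty$, the first time at which $z_t\ge z$ is $(\Psi(z)+o(1))\sigma\sqrt n$.

**Total variation.** We have $1-TV(p_t,p_d)=\mathbb E\min(1,v_{b_t}/F(b_t))$. Fix $z$ and put $b'=z\sigma\sqrt n$.

If $b_t\ge b'$, this expectation is at least $F(b_t)\ge\Phi(z)-o(1)$.

If $b_t\le b'$, then $F(b_t)\ge\frac12e^{b_t-b'}\Pr(S\le b')$. Hence $v_{b_t}/F(b_t)\le2e^{b'-S}/\Pr(S\le b')$, and the expectation is at most $\Phi(z)+o(1)$.

For every $\delta>0$ and large $n$, $T_\varepsilon$ therefore lies between the hitting times of $\Phi^{-1}(1-\varepsilon)\pm\delta$. Continuity of $\Psi$ completes the proof. ∎

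### A.5 Proof for Theorem 3.2

Here $x_{t+1}=f(x_t)+\log\mathbb Ee^{-f(x_t)}$. Composing these maps, starting from $x_0=S+n\mu$, gives $x_t=\phi_t(S)$ with $\phi_t:\mathbb R\to\mathbb R$ increasing and 1-Lipschitz. Put $r_t=\phi_t(0)$, so that $r_0=n\mu$ and
$$r_t-S^-\le x_t\le r_t+S^+ .$$

We have $e^{-f(x)}=e^{-x}\log_2(1+e^x)\le3e^{-x^+/2}$. For $r_t>0$, Lemma A.2(1) then gives
$$\mathbb Ee^{-f(x_t)}\le3\big(e^{-r_t/2}+e^{-J(r_t)}\big)\le6e^{-J(r_t)}.$$
Hence
$$r_t-r_{t+1}\ge\log(r_t/6)+J(r_t).$$

Fix $0<\delta<M$. By Lemmas A.2 and A.3, $r_t$ spends $O(\tau_n/M)$ rounds above $Ms_n$. When $r_t=us_n$ with $u\in[\delta,M]$, it falls by at least $(1+u^2-o(1))L$. It therefore reaches $\delta s_n$ within
$$\Big(\int_0^\infty\frac{du}{1+u^2}+O(1/M)+o(1)\Big)\tau_n$$
rounds.

At that time $\Pr(x_t>2\delta s_n)\to0$, and Lemma A.4 finishes in $(2\delta+o(1))\tau_n$ more rounds. Letting $M\to\infty$ and $\delta\to0$ gives $T_\varepsilon\le(\pi/2+o(1))\tau_n$. ∎

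### A.6 Proof for Theorem 3.3

Put $u_*=\kappa^{-1/2}$. The claimed optimum is $(u_*+o(1))\tau_n$.

#### Lower bound

The first lemma limits how fast $d_t$ can fall.

**Lemma A.5.** *Under any safe schedule, suppose that numbers $A_0,\dots,A_t$ satisfy $d_s\ge A_s\ge A_t+(t-s)$ for all $s\le t$. Then $d_{t+1}\ge A_t-\kappa(I(A_t)+2)$.*

*Proof.* Let $r=I(A_t)+2$, which we may assume finite. Consider the event
$$E=\{S\le-A_t\}\cap\bigcap_{s\le t}\{x_s\ge-r-(t-s)\}.$$
By (3), $\Pr(E)\ge e^{-r}\big(e^2-(1-e^{-1})^{-1}\big)\ge e^{-r}$.

We claim that on $E$, $Y_s\le-A_t+(\kappa-1)r$ for all $s\le t+1$. This holds at $s=0$. If $x_s\ge0$, then $Y_{s+1}\le Y_s$ by (4). If $x_s<0$, then (4) and $\kappa<2$ give
$$Y_{s+1}\le-d_s+(\kappa-1)|x_s|\le-A_t-(t-s)+(\kappa-1)(r+t-s)\le-A_t+(\kappa-1)r .$$
This proves the claim. Consequently $e^{d_{t+1}}\ge\mathbb E[e^{-Y_{t+1}}\mathbf 1_E]\ge e^{A_t-\kappa r}$. ∎

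Fix $\beta<u_*$ and a large $M$. For each $n$, take any safe schedule and any $T\le\beta\tau_n$. Let $t_1$ be the last $t\le T$ with $d_t\ge Ms_n$. It suffices to prove $TV(p_T,p_d)\to1$ along subsequences on which
$$t_1/\tau_n\to\beta_1,\qquad(T-t_1)/\tau_n\to\beta_2 .$$
Here $\beta_1+\beta_2\le\beta$.

**The remaining gap.** Define $A_t=Ms_n-t$ for $t\le t_1$, and $A_{t+1}=A_t-\kappa(I(A_t)+2)$ for $t\ge t_1$. By (5) and Lemma A.5, $d_t\ge A_t$ for all $t\le T$.

Put $u_t=A_t/s_n$, so that $u_{t_1}\to M$. For $t\ge t_1$, Lemma A.2(3) gives
$$\frac1{u_{t+1}}-\frac1{u_t}=\frac{\kappa+o(1)}{\tau_n},$$
uniformly as long as $u_t\ge(1/M+\kappa\beta+1)^{-1}$. The recursion itself shows that this condition persists up to time $T$. Hence
$$d_T\ge(u-o(1))s_n,\qquad\text{where }u=(1/M+\kappa\beta_2)^{-1}.$$

**Typical sequences.** Let $V_t=1+\kappa x_t^+$. By (4),
$$g_t(x_t)\le\log V_t\le\log\mathbb EV_t+V_t/\mathbb EV_t .$$
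The sum of the last terms over $t<T$ is nonnegative with mean $T=o(s_n)$. By (5), $\log\mathbb EV_t\le(2+o(1))L$ for all $t$, and $\log\mathbb EV_t\le(1+o(1))L$ for $t_1<t\le T$. So, with probability tending to one,
$$x_T=S-\sum_{t<T}g_t(x_t)+d_T\ \ge\ (u-2\beta_1-\beta_2-o(1))\,s_n .$$

By the inequality of arithmetic and geometric means,
$$u-2\beta_1-\beta_2\ \ge\ u+\beta_2-2\beta\ =\ u+\frac1{\kappa u}-\frac1{\kappa M}-2\beta\ \ge\ 2(u_*-\beta)-\frac1{\kappa M}.$$
This is positive for large $M$. Thus $x_T\to\infty$ in probability, and $TV(p_T,p_d)\to1$ by (3). The schedules and times were arbitrary, so the convergence is uniform.

#### Upper bound

**Allowed moves.** By Theorem 2.1 with $\lambda=\kappa$, any function $g$ with
$$1-\kappa\log(1+e^{-x})\le g(x)\le g_+(x)$$
defines a safe weight. We divide each weight by $e$. This leaves $p_t$ unchanged, adds $t$ to $Y_t$ and subtracts $t$ from $d_t$. We use this normalization below.

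Writing $\varphi(x)=x-g(x)+1$, a round becomes
$$Y_{t+1}=\varphi(x_t)-d_t,\qquad e^{d_{t+1}-d_t}=\mathbb Ee^{-\varphi(x_t)} .$$
Recall that $g_+(x)\ge\log x$ for $x>0$, and note that $g_+(x)\ge x$ for $x\le0$. The following choices are therefore allowed, independently for each $x$:

- if $x\ge3$, any $\varphi(x)\in[x-\log x+1,\ x]$;
- if $|x|<3$, the value $\varphi(x)=x+\kappa\log(1+e^{-x})$, which lies in $[x^+,4]$;
- if $x\le-3$, any $\varphi(x)\in[1,\ (\kappa-1)|x|]$.

**The schedule.** Fix $0<\delta<u_*$ and $M>2u_*$, and let $n$ be large. Place $\lceil n^{1/4}\rceil+1$ equally spaced grid points from $-Ms_n$ to $-u_*s_n$, and let $G$ be their spacing. Let $\gamma(y)$ be the largest grid point not above $y$, with $\gamma(y)=y$ if there is none. Put $R=\log^2n$ and $j_t=J(d_t-G-R)-1$.

Call time $t$ *fast* if $d_t\le Ms_n$ and all sequences with $x_t<R$ have the same position. Until the first time $t_*$ with $d_{t_*}\le(u_*+\delta)s_n$, use these rules:

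1. If $x_t\ge3\sqrt n$, move to $Y_{t+1}=\max(Y_t-L,\gamma(Y_t))$.
2. If $3\le x_t<3\sqrt n$, stay.
3. If $|x_t|<3$, use the value listed above.
4. If $x_t\le-3$, use $\varphi=(\kappa-1)j_t$ at fast times and $\varphi=1$ otherwise.

From $t_*$ on, use the weight $\ell$. Each rule depends on the sequence only through $x_t$. Rule 1 is allowed because $\log(3\sqrt n)-1\ge L$. We check the fast case of rule 4 in Step 2.

**Step 1: progress in every round.** Every move satisfies $Y_{t+1}\ge\gamma(Y_t)$. Since $\gamma$ is nondecreasing and idempotent, for $t\le t_*$,
$$Y_t\ge\gamma(S)\ge\min(S-G,\,-u_*s_n).\tag{6}$$
Also $\varphi\ge0$. For $t<t_*$, Lemma A.2(1) therefore gives
$$e^{d_{t+1}-d_t}\le e^{-J(d_t-G)}+e^{-(d_t-u_*s_n)} .$$
When $(u_*+\delta)s_n<d_t\le n\mu$, both $J(d_t-G)$ and $d_t-u_*s_n$ are at least a constant times $d_t^2/n$, which tends to infinity. So for some $c_\delta>0$ independent of $M$,
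$$d_t-d_{t+1}\ge c_\delta d_t^2/n\ge7\qquad(t<t_*).\tag{7}$$
By Lemma A.3(1), only $O_\delta(\tau_n/M)$ times have $d_t>Ms_n$.

**Step 2: progress at fast times.** Let $t<t_*$ be fast, and let $E=\{x_t<R\}$. By (6), $S<-(d_t-G-R)$ on $E$. Hence $\Pr(E)\le e^{-j_t-1}$.

The set $E$ is nonempty because $\mathbb Ee^{-x_t}=1$. If $x$ is the common value of $x_t$ on $E$, then $1\le\Pr(E)e^{-x}+e^{-R}$, so $x\le-j_t$. As $j_t=\Theta(\log n)$ by Lemma A.2(3), rule 4 applies on $E$ and is allowed.

Outside $E$ we have $\varphi\ge R$. Thus
$$e^{d_{t+1}-d_t}\le e^{-\kappa j_t-1}+e^{-R}\le e^{-\kappa j_t},$$
which gives
$$d_t-d_{t+1}\ge\big(\kappa(d_t/s_n)^2-o(1)\big)L .\tag{8}$$

**Step 3: almost all remaining times are fast.** Let $t_0=\lceil G/L\rceil=O(n^{1/4})$. Iterating Lemma A.5 from $A_0=2Ms_n$, and allowing for the shift by $t$, gives
$$d_t\ge2Ms_n-O(t\log n)\ge\tfrac32Ms_n\qquad(t\le t_0).$$
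During this period rule 1 applies to every position at or above $-Ms_n$. So at time $t_0$, all sequences with $-Ms_n\le S\le-u_*s_n$ sit at grid points.

Say that a sequence is *caught* at time $t$ if $x_s<3$ for some $s<t$. A caught sequence has $x_t\le-3$. Indeed, $x_s<3$ implies $x_{s+1}\le4-7$ at a time that is not fast, and $x_{s+1}\le(\kappa-1)j_s-\kappa j_s\le-3$ at a fast time.

Call $t$ *clean* if every sequence with $x_t<R$ is caught. If $t-1$ is clean, the sequences caught at $t$ were already caught at $t-1$, so rule 4 has sent them to one position. If $t$ is also clean and $d_t\le Ms_n$, then $t$ is fast.

It remains to count the times $t<t_*$ with $d_t\le Ms_n$ that are not clean. These all satisfy $t>t_0$. There are three kinds of sequence.

- Those with $S<-Ms_n$ do not move until their log-ratio is below $3$. They are all caught one round after $d_t$ first becomes at most $Ms_n$.
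- Those with $S\ge-u_*s_n$ have $x_t\ge\delta s_n>R$, since $Y_t\ge\gamma(S)=-u_*s_n$.
- Any other uncaught sequence sits at a grid point $y$. It prevents $t$ from being clean only if $y+d_t<R$ and $y+d_{t-1}\ge3$. By (7), this happens at most $R$ times per grid point.

So all but $O(n^{1/4}R)=o(\tau_n)$ of the times $t<t_*$ with $d_t\le Ms_n$ are fast. Step 1, inequality (8) and Lemma A.3(2) now give
$$t_*\le\Big(\int_{u_*}^\infty\frac{du}{\kappa u^2}+O_\delta(1/M)+o(1)\Big)\tau_n=\big(u_*+O_\delta(1/M)+o(1)\big)\tau_n .$$

**Step 4: finishing.** Sequences with $S\ge-u_*s_n$ follow rule 1 at every time before $t_*$, because $\delta s_n\ge3\sqrt n$. For them, $Y_{t_*}=\max(S-t_*L,\,-u_*s_n)$. On the event $|S|\le\delta s_n$, whose probability tends to one,
$$x_{t_*}\le(u_*s_n-t_*L)^++2\delta s_n .$$
Lemma A.4 then yields
$$T_\varepsilon\le\max(t_*,\,u_*\tau_n)+(2\delta+o(1))\tau_n\le\big(u_*+2\delta+O_\delta(1/M)+o(1)\big)\tau_n .$$
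Let $n\to\infty$, then $M\to\infty$, then $\delta\to0$. The minimum of $T_\varepsilon$ over safe schedules is at most $(u_*+o(1))\tau_n$, which matches the lower bound. ∎
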